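# A short proof of the two-arc theorem for minimum-fuel ascent over a flat Earth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rocket over a flat Earth with constant gravity, which must reach a given altitude with a given horizontal velocity and zero vertical velocity, using as little fuel as possible. The final time and downrange are free, and the target lies above the apex of the initial ballistic parabola. Cerf, Haberkorn and Trélat proved that an optimal thrust is then always maximal, or maximal and then zero, or zero and then maximal. We derive their theorem from the Pontryagin Maximum Principle in about a page. The usual switching function is replaced with a nonnegative function whose derivative is a constant multiple of the vertical thrust acceleration. The proof also shows that the third strategy never occurs.

**Keywords:** flat Earth model; optimal control; Pontryagin Maximum Principle; bang-bang control; first integral.

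## 1 Introduction

To compute a fuel-optimal trajectory by a shooting method, it helps to know in advance the order of its thrust and coast arcs. In a uniform gravity field this question is classical. In [5], Leitmann obtained the pattern maximal–minimal–maximal for planar flight (see also [4]). In [6], this pattern, with a possibly singular middle arc, is established for landing problems with pointing and glide-slope constraints. These results allow three arcs, and reducing that number requires an argument specific to the boundary conditions.

In [3, Theorem 1], Cerf, Haberkorn and Trélat proved that there are at most two arcs in the ascent problem recalled below. This is the starting point of their continuation method for orbit transfers. Their proof, the only one known to us, goes through six lemmas. It differentiates the switching function twice, excludes singular arcs, and classifies the variations of that function. It then eliminates the strategy $T_{\max}-0-T_{\max}$ by a separate argument.

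In this article we work instead with the part of the Hamiltonian that does not contain the control. Its opposite, denoted by $\Psi$, is nonnegative, and the engine is on exactly when $\Psi>0$. Its derivative takes one line to compute. According to the sign of one constant, $\Psi$ is either nonincreasing or everywhere positive, and the theorem follows. We need no second derivative, no preliminary three-arc structure, and no separate study of singular or abnormal extremals.

Several ingredients come from earlier work. The first integral that defines $\Psi$ is classical [4]. It appears as equation (32) of [3], where it serves to locate signs and switching times, and the same splitting of the Hamiltonian is used in [1] to optimize a constant thrust level. The comparison with the ballistic parabola and the use of the growth of the vertical thrust near the final time are adapted from the last part of the proof in [3]. Our contribution is to run the whole argument on $\Psi$. This also excludes the strategy $0-T_{\max}$, which [3] leaves as a possibility. We have not met this refinement elsewhere, although we could not consult the full text of the later account [2] of flat Earth solutions.

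The rest of this section states the problem. Section 2 recalls the Maximum Principle, the only result from the literature that we use, and gives the proof.

### 1.1 The flat Earth model and the optimal control problem

We keep the notation of [3]. The downrange $x$, the altitude $h$, the velocity $(v_x,v_h)$ and the mass $m>0$ satisfy

$$
\dot x=v_x,\quad \dot h=v_h,\quad \dot v_x=\frac{T_{\max}}{m}u_x,\quad \dot v_h=\frac{T_{\max}}{m}u_h-g_0,\quad \dot m=-\beta T_{\max}\|u\|. \tag{1}
$$

Here $T_{\max}$, $g_0$ and $\beta$ are positive constants, and the control $u=(u_x,u_h)$ is measurable, with Euclidean norm $\|u\|\leqslant 1$. The initial state $(x_0,h_0,v_{x0},v_{h0},m_0)$ is given. The problem $(\mathbf{OCP})_{\mathbf{flat}}$ is to maximize $m(t_f)$ subject to

$$
h(t_f)=h_f,\qquad v_x(t_f)=v_{xf},\qquad v_h(t_f)=0, \tag{2}
$$

with $t_f$ and $x(t_f)$ free. As in [3], we assume throughout that

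$$
h_f>h_0+\frac{v_{h0}^2}{2g_0}. \tag{3}
$$

Statements about the control are understood almost everywhere.

Let $a=T_{\max}u_h/m$ be the vertical thrust acceleration. Assumption (3) is used only through the following remark, valid for every $\tau\in[0,t_f]$:

$$
\text{if } a\leqslant 0 \text{ on } [0,\tau],\quad\text{then}\quad h(\tau)\leqslant h_0+v_{h0}\tau-\frac{g_0}{2}\tau^2\leqslant h_0+\frac{v_{h0}^2}{2g_0}<h_f. \tag{4}
$$

Taking $\tau=t_f$ shows that $a>0$ on a set of positive measure.

## 2 Analysis of the optimal control problem

### 2.1 Application of the Pontryagin Maximum Principle

Fix an optimal trajectory, with control $u$ on $[0,t_f]$. Write $p=(p_x,p_h,p_{v_x},p_{v_h},p_m)$ and $p_v=(p_{v_x},p_{v_h})$. For a control value $w$, the Hamiltonian is

$$
H=p_xv_x+p_hv_h-g_0p_{v_h}+T_{\max}\left(\frac{\langle p_v,w\rangle}{m}-\beta p_m\|w\|\right).
$$

The Maximum Principle [7], which requires no differentiability in the control, provides an absolutely continuous $p(\cdot)$ and a number $p^0\leqslant 0$, with $(p(\cdot),p^0)\neq(0,0)$, such that:

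- $p_x$ and $p_h$ are constant, $\dot p_{v_x}=-p_x$, $\dot p_{v_h}=-p_h$ and $\dot p_m=T_{\max}\langle p_v,u\rangle/m^2$;
- $p_x(t_f)=0$ and $p_m(t_f)=-p^0$;
- $u(t)$ maximizes $H$ over $\|w\|\leqslant 1$ for almost every $t$;
- the maximum of $H$ is zero for every $t\in[0,t_f]$, because $t_f$ is free.

Thus $p_x=0$, $p_{v_x}$ is constant, and $p_{v_h}$ is affine with slope $-p_h$. We define

$$
\Psi(t)=g_0\,p_{v_h}(t)-p_h\,v_h(t).
$$

The vanishing of the maximum of $H$ reads

$$
\Psi(t)=T_{\max}\max_{\|w\|\leqslant 1}\left(\frac{\langle p_v(t),w\rangle}{m(t)}-\beta p_m(t)\|w\|\right)\geqslant 0, \tag{5}
$$

where the inequality comes from $w=0$. Moreover $\Psi$ is absolutely continuous, and

$$
\dot\Psi=-g_0p_h-p_h(a-g_0)=-p_h\,a. \tag{6}
$$

### 2.2 Analysis of the extremals

**Lemma 1.** *The function $p_{v_h}$ is positive somewhere on $[0,t_f]$. Moreover, $u=p_v/\|p_v\|$ where $\Psi>0$, and $u=0$ where $\Psi=0$.*

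*Proof.* If $p_v\equiv 0$, then $p_h=0$ and $p_m\equiv-p^0$, which is positive by nontriviality. The maximization in (5) then forces $u=0$, contradicting (4). Hence the affine function $p_v$ has at most one zero. Comparing $u(t)$ in (5) with the vectors of the same norm gives

$$
u=\|u\|\,\frac{p_v}{\|p_v\|}.
$$

Since $a>0$ on a set of positive measure, $p_{v_h}$ is positive somewhere. Being affine, it too has at most one zero.

The expression maximized in (5) is positively homogeneous in $w$, so $\|u\|=1$ where $\Psi>0$. If $p_h=0$, then $\Psi=g_0p_{v_h}$ is a positive constant, and we are done. Let $p_h\neq 0$. Every zero of $\Psi$ is a minimum, so $\dot\Psi=0$ almost everywhere on $\{\Psi=0\}$. On this set (6) gives $u_h=0$, and therefore $u=0$, because $p_{v_h}\neq0$ almost everywhere. □

**Theorem 1.** *Assume (3). For every optimal trajectory of $(\mathbf{OCP})_{\mathbf{flat}}$, there exists $t_1\in(0,t_f]$ such that*

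$$
\|u\|=1\ \text{ on } [0,t_1),\qquad u=0\ \text{ on } (t_1,t_f].
$$

*Hence there are at most two arcs, and the thrust $T_{\max}\|u\|$ is*

- *either equal to $T_{\max}$ during the whole flight,*
- *or of the type $T_{\max}-0$.*

*Proof.* By Lemma 1 and (4), $\Psi$ is not identically zero. By Lemma 1 again, it suffices to show that $\Psi$ is nonincreasing or everywhere positive.

*Case $p_h\geqslant 0$.* The function $p_{v_h}$ is nonincreasing, and $g_0p_{v_h}(t_f)=\Psi(t_f)\geqslant 0$ because $v_h(t_f)=0$. Thus $p_{v_h}\geqslant 0$ on $[0,t_f]$. It follows that $a\geqslant 0$, and $\Psi$ is nonincreasing by (6).

*Case $p_h<0$.* The function $p_{v_h}$ is increasing and is positive somewhere. Let $\tau\in[0,t_f)$ be the first time at which it is nonnegative. Then $a\leqslant 0$ before $\tau$ and $a\geqslant 0$ after $\tau$. By (6), $\Psi$ is nonincreasing before $\tau$ and nondecreasing after $\tau$, so it remains to prove that $\Psi(\tau)>0$.

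On $(\tau,t_f]$, Lemma 1 gives

$$
a=\frac{T_{\max}}{m}\cdot\mathbf 1_{\{\Psi>0\}}\cdot\frac{p_{v_h}}{\sqrt{p_{v_x}^2+p_{v_h}^2}},
$$

and each of the three factors is nonnegative and nondecreasing. Since $\dot v_h=a-g_0$, the function $v_h$ is convex on $[\tau,t_f]$ and lies below its chord. Using (4) and $v_h(t_f)=0$, we obtain

$$
0<h_f-h(\tau)=\int_\tau^{t_f}v_h(t)\,dt\leqslant\frac{t_f-\tau}{2}\,v_h(\tau).
$$

Hence $v_h(\tau)>0$, and $\Psi(\tau)=g_0p_{v_h}(\tau)+|p_h|\,v_h(\tau)>0$. □

Theorem 1 has the same hypotheses as [3, Theorem 1] and allows only the first two of the three strategies listed there. It therefore contains that theorem.

### 2.3 The switching time of the strategy $T_{\max}-0$

The function $\Psi$ also gives the two relations behind the shooting algorithm of [3, Section 2.3]. Suppose that $t_1<t_f$. We have seen that $\Psi$ has no zero when $p_h\leqslant 0$. Hence $p_h>0$, and we may scale $(p,p^0)$ so that $p_h=1$. Then $\Psi(t)=g_0(p_{v_h}(0)-t)-v_h(t)$, and the equalities $\Psi(t_f)=0$ and $\Psi(t_1)=0$ become

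$$
t_f=p_{v_h}(0),\qquad v_h(t_1)+g_0t_1=g_0\,p_{v_h}(0).
$$

## 3 Conclusion

Under assumption (3), an optimal trajectory of $(\mathbf{OCP})_{\mathbf{flat}}$ starts at full thrust and never restarts the engine after shutting it down. The proof rests on the relations $\Psi\geqslant0$ and $\dot\Psi=-p_ha$, together with one convexity inequality.

The horizontal motion enters only through the constant $p_{v_x}$. The same proof therefore applies in three dimensions, with free final horizontal position, once $p_{v_x}$ is read as a vector of $\mathbb R^2$ and $p_{v_x}^2$ as its squared norm. The argument does depend on the free final time and on uniform gravity, and we make no claim about the round Earth model.
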